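\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Top}{\mathrm{Top}}

\begin{document}
\title{When Does Feedback Help in Bandits\\ with Adversarial Arm Erasures?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stochastic $K$-armed bandit in which a learner sends its choices to an agent over an erasure channel, and the agent repeats its previous arm whenever a command is lost. For i.i.d.\ erasures of known probability, Karakas et al.\ showed that erasure feedback can improve the regret over $T$ rounds only by logarithmic factors. They left adversarial erasures open. We settle this case up to logarithmic factors, for both oblivious and reactive adversaries.

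Our main result holds for \emph{every individual erasure sequence}. A single algorithm, with no feedback and no knowledge of the channel, has regret at most $O(\log T)$ times the minimax regret of a learner that is told the whole sequence in advance and faces $K\,\mathrm{polylog}(T)$ arms. Both regrets are governed by the covering numbers of the set of delivery times. We also show that a logarithmic increase in the number of arms is necessary.

The answer changes when the adversary reads each command before deciding whether to erase it. With a budget of $C$ erasures, the optimal regret is $\Theta(\sqrt{KT}+C)$ with feedback and $\tilde\Theta(\sqrt{KT}+KC)$ without it, both capped at $T$. The second rate is attained without knowing $C$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a multi-armed bandit (MAB) problem, a learner chooses among $K$ arms for $T$ rounds and tries to earn nearly as much as the best arm would \cite{lattimore}. When the arms are pulled by a remote agent, the learner's commands can be lost. In the \emph{arm erasure} model of Hanna et al.\ \cite{hanna23,hanna24}, the agent then stays with the last arm it received. The learner still sees every reward, but without acknowledgments it cannot tell which arm produced it.

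For i.i.d.\ erasures with known probability $\epsilon$, the optimal regret is $\tilde\Theta(\sqrt{KT}+K/(1-\epsilon))$ both without feedback \cite{hanna24} and with it \cite{karakas25}. The learner can replace an acknowledgment by a timer, since it knows how many repetitions make delivery almost certain. Many links admit no such timer:
\begin{itemize}
\item \textbf{Intermittent links.} A vehicle may be reachable only during short, irregular contacts, and the link may fail permanently at an unknown time.
\item \textbf{Jammed links.} An opponent may listen to the commands and block those that name a particular arm.
\end{itemize}
Feedback appears far more valuable here, because one premature or late decision can leave the agent on a poor arm for the rest of the horizon. Karakas et al.\ \cite[Sec.~V]{karakas25} list adversarial erasures as an open direction. This leads to our question:

\emph{What is feedback worth when nothing is assumed about the erasures?}

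\subsection{Key Contributions}
\begin{itemize}
\item We define a quantity $V_k$ from the covering numbers of the delivery times. It lower bounds the regret on any erasure sequence, even for a learner that knows the sequence (Theorem~\ref{thm:lower}).
\item We give one algorithm without feedback whose regret is $O(\log T)\,V_{K'}$ on all sequences, where $K'=O(K\log^{10}T)$ (Theorem~\ref{thm:main}). This is our main result. It covers every channel law that is independent of the play, stationary or not. The comparison with a learner that has feedback fails for $K'=o(K\log T)$ (Theorem~\ref{thm:log}).
\item Against a jammer that reads the commands, we prove that feedback lowers the cost of an erasure by a factor of order $K$. We match the no-feedback lower bound, up to a logarithm, with an algorithm that is not told the budget (Theorem~\ref{thm:reactive}).
\end{itemize}

\subsection{Related Work}
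The closest papers are \cite{hanna23,hanna24}, which introduce the model and analyze repetition with a known erasure probability, and \cite{karakas25}, which adds feedback and the Stop-on-Success rule. See also the journal article \cite{karakas26}; our comparisons refer to the results in \cite{hanna24,karakas25}. The model has been extended to several agents \cite{hannaMulti}, to best-arm identification \cite{reddy}, and to discrete memoryless channels \cite{karakasDMC}. To our knowledge, no earlier work gives near-optimal guarantees for individual erasure sequences. The noiseless instances in two of our lower bounds come from \cite{hanna24,karakas25}.

An erasure can be treated as a corrupted reward \cite{lykouris,gupta}. The resulting bounds grow with the total number of erasures, so they are vacuous when a constant fraction of commands is lost. For an attacker that alters rewards after seeing the action, Wang et al.\ \cite{wang} obtain $\tilde\Theta(\sqrt{KT}+KC)$ when the budget $C$ is known. When it is unknown they obtain $\tilde O(\sqrt{KT}+KC^2)$, and show that the exponent $2$ is unavoidable in bounds of this form. Theorem~\ref{thm:reactive} shows that erasures alone force the term $KC$, but that the quadratic penalty disappears for erasures.

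Our algorithms use several known devices: successive elimination \cite{evendar}, random mixing of layers or time scales \cite{lykouris,weiluo}, thresholding at the noise level \cite{donoho}, and blocks of random length \cite{cgm}. We combine them to compare arms without ever knowing which commands arrived.

\smallskip\noindent\textbf{Paper Organization.} Sec.~\ref{sec:model} defines the model, Sec.~\ref{sec:theory} states the results and algorithms, and Sec.~\ref{sec:examples} evaluates the bounds on specific channels. Sec.~\ref{sec:discussion} lists what remains open. Full proofs are in the appendices.

\section{Problem Setup}
\label{sec:model}

\noindent\textbf{System Model.} Let $2\le K\le T$, and write $[n]=\{1,\dots,n\}$. In round $t\in[T]$ the learner sends a command $a_t\in[K]$. Let $D\subseteq[T]$ be the set of rounds whose command is delivered. An \emph{outage} is a maximal interval of rounds outside $D$. We write $B_k$ for the total length of the $k$ longest outages (of all outages, if there are fewer), and $L=B_1$.

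\noindent\textbf{Agent Operation.} The agent pulls $\tilde a_t=a_t$ if $t\in D$, and $\tilde a_t=\tilde a_{t-1}$ otherwise. The initial arm $\tilde a_0$ is uniformly random.

\noindent\textbf{Reward Model.} Each pull of arm $a$ gives a fresh sample from an unknown distribution on $[0,1]$ with mean $\mu_a$. The learner observes the reward $r_t$ of arm $\tilde a_t$. The gap of $a$ is $\Delta_a=\max_b\mu_b-\mu_a$. The \emph{spread} of a set $A$ of arms is $\max_{a\in A}\mu_a-\min_{a\in A}\mu_a$.

\noindent\textbf{Erasure Feedback.} A learner \emph{without feedback} sees only its commands and the rewards. A learner \emph{with feedback} is also told, after round $t$, whether $t\in D$. All learners know $K$ and $T$ and may randomize.

\noindent\textbf{Adversaries.} An \emph{oblivious channel} is any probability distribution $P$ on subsets of $[T]$, with $D\sim P$ drawn independently of all other randomness. A single fixed sequence is a special case. A \emph{reactive jammer} decides whether $t\in D$ after seeing $a_t$ and before $r_t$ is drawn. It knows the instance, the policy, and all earlier commands, pulls and rewards, but not the learner's private coins. It has \emph{budget} $C$ if it erases at most $C$ rounds.

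\noindent\textbf{Objective: Regret Minimization.} The regret is $R_T=\sum_{t=1}^T\Delta_{\tilde a_t}$. Our benchmark on an oblivious channel is
\[
R^\star_N(P)=\inf_{\pi}\sup_{\nu}\E[R_T],
\]
where $\nu$ ranges over $N$-armed instances and $\pi$ over \emph{clairvoyant} policies, which receive $D$ before the first round. These can simulate any policy with feedback. Throughout,
\[
\lambda=\lceil3\ln(4KT)\rceil,\qquad I=\lceil\log_4T\rceil\le\lambda .
\]
Both are $O(\log T)$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute, and a tilde hides powers of $\log T$.

\section{Lower Bounds and Proposed Algorithms}
\label{sec:theory}

\subsection{Lower Bound for Every Erasure Sequence}

For integers $k\ge0$ and $n\ge1$, let $\tau_k(n)$ be the largest $t\in\{0,\dots,T\}$ such that $D\cap[1,t]$ can be covered by $k$ intervals of $n$ consecutive integers each. Define
\[
V_k(P)=\max_{n\ge1}\frac{\E[\tau_k(n)]}{\sqrt n}.
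\]
Detecting a gap of $1/\sqrt n$ takes about $n$ pulls of an arm. Up to time $\tau_k(n)$, the channel allows only $O(k)$ arms to be pulled that often.

\begin{theorem}\label{thm:lower}
For every oblivious channel $P$, every $k\ge0$ and every $N\ge4k+2$,
\[
R^\star_N(P)\ge\tfrac{3}{128}\,V_k(P).
\]
\end{theorem}

The proof combines this count with a change of measure; see Appx.~\ref{apx:lower}.

\subsection{Proposed Algorithm without Feedback}

To match $V_k$, a learner must use deliveries whenever they occur, and must be ready for the link to fail in any round. It cannot try different repetition lengths one after another, since the only useful deliveries might arrive while the wrong length is in use.

\smallskip\noindent\textbf{Algorithm Idea: \texttt{Listen-for-Change}.} The mean reward can change only at a delivery. Algorithm~\ref{alg:lfc} exploits this as follows.
\begin{itemize}
\item \emph{All time scales share the channel.} Each scale cuts time into cells and labels each cell with a random active arm. Every command is a fresh random choice among the current labels, so each delivery has a chance to serve each scale.
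\item \emph{Small changes are ignored.} A label is scored by the change in average reward around its cell. Changes at the noise level are dropped, so an outage, however long, does not accumulate noise in the scores.
\item \emph{Large changes decide when to stop.} Many large changes under one label show that the channel has delivered often enough for the scores to be accurate.
\end{itemize}
The scores estimate the means only up to an unknown positive factor and an unknown shift. We therefore eliminate with a rule that is invariant under both. For scores $S=(S_a)_{a\in A}$, let
\[
\Top(A,S)=\Bigl\{a\in A: S_a\ge\tfrac12\bigl(\max_{b\in A}S_b+\min_{b\in A}S_b\bigr)\Bigr\}.
\]
For $i\ge1$, set
\begin{align*}
\theta_i&=2^{-i}, & m_i&=4\min\{i(i+1),\lambda\},\\
n_i&=2\lambda4^i, & Q_i&=3\cdot10^4\,m_i^2\lambda .
\end{align*}
Since $\sum_{i=1}^{\lambda}2/m_i\le1$, the transmit step below is well defined.

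\begin{algorithm}[t]
\caption{Listen-for-Change}\label{alg:lfc}
\textbf{Initialize:} $A=[K]$. \textbf{In each epoch, until round $T$:}
\begin{itemize}
\item \textbf{Label.} For each scale $i\in[\lambda]$, cut the rounds from the start of the epoch into cells $W_{i,1},W_{i,2},\dots$ of length $n_i$. When $W_{i,j}$ begins, draw a label $X_{i,j}$ uniformly from $A$. Draw $X_{i,0}$ when the epoch begins. All draws are independent. During $W_{i,j}$, the labels $X_{i,j-1}$ and $X_{i,j}$ are \emph{in force}.
\item \textbf{Transmit.} In each round, use fresh randomness to send one label in force, giving probability $1/m_i$ to each of the two labels of scale $i$. With the remaining probability, send $\min A$.
\item \textbf{Listen.} When $W_{i,j+1}$ ends, for $j\ge2$, let $Y_{i,j}$ be the average reward in $W_{i,j+1}$ minus that in $W_{i,j-1}$. Call $j$ \emph{audible} if $|Y_{i,j}|>\theta_i$. At each scale, discard the first three audible indices and \emph{retain} the later ones. A retained index is \emph{loud} if $|Y_{i,j}|\ge400m_i\theta_i$.
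\item \textbf{Eliminate.} Scale $i$ \emph{fires} when $Q_i$ of its loud indices have the same label. As soon as a scale $i$ fires (the smallest, if several do), compute
\[
S_a=\sum_{j\text{ retained}}Y_{i,j}\one\{X_{i,j}=a\},\qquad a\in A.
\]
Set $A\gets\Top(A,S)$, clear all records, and start a new epoch.
\end{itemize}
\end{algorithm}

\subsection{Performance Upper Bound and Discussion}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute integer constant $c$ with the following property. For integers $q\ge1$, let
\[
h_q=\min\{q^2,\lambda\},\quad k_q=cK\lambda qh_q^3,\quad \ell_q=c\lambda h_q^4\,4^q .
\]
On every instance and every fixed $D$, with probability at least $1-1/T$, Algorithm~\ref{alg:lfc} satisfies
\begin{equation}\label{eq:levels}
\Delta_{\tilde a_t}\le2^{-q}\quad\text{for all $q\ge1$ and all }t>\tau_{k_q}(\ell_q).
\end{equation}
Consequently, with $K'=c^2K\lambda^{10}$, on every oblivious channel $P$,
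\begin{equation}\label{eq:main}
\E[R_T]\le3I\,V_{K'}(P)\le128\,I\,R^\star_{4K'+2}(P),
\end{equation}
and also
\begin{equation}\label{eq:burst}
\E[R_T]=O\bigl(\lambda^5\sqrt{KT}+\lambda\,\E[B_K]\bigr).
\end{equation}
\end{theorem}

\noindent\textit{Proof Sketch.} The details are in Appx.~\ref{apx:main}. Consider an epoch whose active set has spread $\delta$.
\begin{enumerate}
\item \textit{Responses are affine in the mean.} Given its label $a$, the expected change around a cell is an affine function of $\mu_a$. Its slope is never negative, and it equals $1/m_i$ if the cell contains a delivery.
\item \textit{Firing is safe at every scale.} A firing certifies that $\delta$ is well above the threshold and that many cells contain deliveries. The elimination then keeps the best arm and shrinks the spread to at most $3\delta/4$.
\item \textit{One scale fires in time.} The scale with $n_i=\tilde\Theta(\delta^{-2})$ fires once $\tilde O(K)$ of its cells contain a delivery, wherever those cells lie. They form the cover required by $\tau$.
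\end{enumerate}

Bound \eqref{eq:burst} says that only the $K$ longest outages matter. It is optimal up to logarithms over the class $\{D:B_K\le B\}$, even with feedback: for $B\le T$, erasing the first $B$ rounds forces regret $B/2$, and a clean channel forces $\Omega(\sqrt{KT})$ \cite{auer}. For i.i.d.\ erasures, $\E[B_K]\le K\,\E[L]=O(K\log T/(1-\epsilon))$, which gives the rate of \cite{hanna24,karakas25}. Bound \eqref{eq:main} can be much smaller than \eqref{eq:burst}; see Sec.~\ref{sec:examples}.

The benchmark in \eqref{eq:main} has more arms than the learner. The next theorem shows that this is necessary.

\begin{theorem}\label{thm:log}
Let $g\ge3$ be an integer with $2Kg\le T^{1/3}$. There is an oblivious channel $P$ such that:
\begin{enumerate}
\item every policy without feedback, even one that knows $P$, has $\E[R_T]\ge9^{-g/K}\,T/2$ on some $K$-armed instance;
\item a policy with feedback has $\E[R_T]=O(Kg\,T^{2/3})$ on every instance with fewer than $g$ arms.
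\end{enumerate}
\end{theorem}

The proof is in Appx.~\ref{apx:log}. Fix $K$ and let $T$ grow. With $g=K+1$, the theorem separates linear regret from $O(T^{2/3})$ at the same number of arms. With $g=\lfloor\frac K6\log_9T\rfloor$, it separates $\Omega(T^{5/6})$ from $\tilde O(T^{2/3})$, although the learner with feedback faces $\Theta(K\log T)$ arms. On oblivious channels, the worst-case value of feedback is therefore a factor between $\log T$ and $\log^{10}T$ in the number of arms, up to a factor $\log T$ in the regret.

\subsection{Reactive Jammers}

\begin{theorem}\label{thm:reactive}
Consider reactive jammers with an integer budget $C\ge0$.
\begin{enumerate}
\item With feedback, the minimax expected regret is $\Theta(\min\{T,\sqrt{KT}+C\})$.
\item Without feedback, it is $\Omega(\min\{T,\sqrt{KT}+KC\})$, even if $C$ is known.
\item Algorithm~\ref{alg:pac} uses neither feedback nor $C$. Against any reactive jammer, with probability at least $1-1/T$,
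\[
R_T=O\bigl(\lambda(\sqrt{KT}+KL)\bigr),
\]
where $L\le C$ is the length of the longest outage that occurs.
\end{enumerate}
\end{theorem}

For example, when $T=K^3$ and $C=K^2$, feedback lowers the minimax regret from $\Theta(T)$ to $\Theta(T^{2/3})$.

\begin{algorithm}[t]
\caption{Probe-and-Confirm}\label{alg:pac}
Let $\sigma_n=\sqrt{\lambda/(2n)}$.

\textbf{Probe$(z,a,n)$.} Draw $U$ uniformly from $\{2n+1,\dots,10n\}$. Send $z$ for $U$ rounds, and let $u$ be the average of the last $n$ rewards. Then send $a$ for $3n$ rounds, and let $v$ and $y$ be the averages of the middle $n$ and the last $n$ rewards. The probe \emph{succeeds} if $|u-v|>2\sigma_n$, and its \emph{value} is $y$.

\textbf{Initialize:} $A=[K]$. \textbf{In each epoch, make passes with $n=1,2,4,\dots$, until round $T$:}
\begin{itemize}
\item \textbf{Survey.} Send each $a\in A$ for $2n$ rounds and average the last $n$ rewards. Let $z^+$ and $z^-$ have the largest and smallest averages.
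\item \textbf{Confirm.} For each $a\in A$ and $z\in\{z^+,z^-\}$, run a group of $3\lambda$ calls to Probe$(z,a,n)$. If all probes in one of its groups succeed, $a$ is \emph{confirmed}, and $S_a$ is a median of that group's values.
\item \textbf{Eliminate.} If all arms of $A$ are confirmed and $\max_aS_a-\min_aS_a\ge10\sigma_n$, set $A\gets\Top(A,S)$ and start a new epoch.
\end{itemize}
\end{algorithm}

\noindent\textit{Proof Sketch.} Without feedback, a blocked arm looks the same as an arm that ties with the one being pulled. The learner must therefore send most arms $C$ times. For the upper bound, each arm is sent after a high arm and after a low arm. Its mean differs from at least one of theirs, so its arrival causes a visible jump. A late delivery of the preceding arm could fake the jump, but the jammer cannot predict the random switching time. See Appx.~\ref{apx:reactive}.

\begin{remark}
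The factor $K$ is due to the jammer seeing the \emph{current} command. Suppose it sees only the past. Assign the observed reward to all arms in each erased round. This defines an ordinary adaptive bandit adversary, against which Exp3 has pseudo-regret at most $\sqrt{2KT\ln K}$ \cite[Thm.~3.1]{bubeck}. Hence $\E[R_T]\le\sqrt{2KT\ln K}+C$ without feedback.
\end{remark}

\section{Examples}
\label{sec:examples}

We compute $V_k$, for $1\le k\le T$, on two fixed sequences. On any sequence $\tau_k(n)\ge\min\{kn,T\}$, so $V_k=\Omega(\sqrt{kT})$.

\noindent\textbf{One outage.} Suppose only rounds $t_0+1,\dots,t_0+L$ are erased, where $t_0\ge k$. If $kn<t_0$, then $\tau_k(n)=kn$. Otherwise $L\le\tau_k(n)\le kn+L$. Thus
\[
V_k=\Theta\bigl(\sqrt{kT}+L\sqrt{k/t_0}\bigr).
\]
In particular, if the link fails for good at an unknown time $t_0$, Algorithm~\ref{alg:lfc} has regret $\tilde O(T\sqrt{K/t_0})$, although $B_K=T-t_0$.

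\noindent\textbf{Contact windows.} Suppose the first $b$ rounds of every period of $p$ rounds are delivered, and $T\ge kp$. At least $tb/p$ of the first $t$ rounds are deliveries, and an interval of length $n$ contains at most $\min\{n,b(n/p+2)\}$ of them. Hence $\tau_k(n)\le k\min\{np/b,n+2p\}$, while $\tau_k(b)\ge kp$. This gives
\[
V_k=\Theta\bigl(\sqrt{kT}+kp/\sqrt b\bigr).
\]
Algorithm~\ref{alg:lfc} attains this rate up to logarithms without knowing $b$ or $p$.

\section{Discussion and Future Work}
\label{sec:discussion}

When erasures are independent of the play, changes in the reward can stand in for acknowledgments, however irregular the link is. When the erasures can depend on the current command, acknowledgments reduce their cost by a factor of order $K$.

Several questions remain. We have not closed the gap between $\log T$ and $\log^{10}T$ in the number of arms. The constants in Algorithm~\ref{alg:lfc} were chosen to simplify the proof and are too large for practical use. We also do not know whether a guarantee like \eqref{eq:main} holds for linear bandits, or for many agents with arbitrary erasure sequences.

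\onecolumn
\appendices

\section{Proof of Theorem~\ref{thm:lower}}
\label{apx:lower}

Fix a clairvoyant policy and $n\ge1$, and put $\Delta=1/(4\sqrt n)$. In instance $\nu_0$, all $N$ arms are Bernoulli with mean $1/2$. In $\nu_a$, the mean of arm $a$ is raised to $1/2+\Delta$. Condition on $D$, let $\Pb_0,\Pb_a$ be the resulting laws, and put $t=\tau_k(n)$. Let $E_a$ be the event that the agent pulls $a$ at most $\min\{n,t/2\}$ times in the first $t$ rounds.

On every trajectory, at most $2k+1$ of the events $E_a$ fail. If $t/2\le n$, at most one fails. Otherwise, take $k$ intervals of length $n$ that cover $D\cap[1,t]$. The rest of $[1,t]$ consists of at most $k+1$ intervals without a delivery, and the agent pulls a single arm in each. All other arms share at most $kn$ pulls, so at most $k$ of them are pulled more than $n$ times. Since $N\ge4k+2$, we get $\frac1N\sum_a\Pb_0(E_a)\ge\frac12$.

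Draw each arm's sequence of rewards in advance. Whether $E_a$ occurs does not depend on the rewards of $a$ beyond the first $n$. Let $\Lambda$ be the likelihood ratio of these $n$ rewards under $\nu_0$ relative to $\nu_a$. By the Cauchy--Schwarz inequality,
\[
\Pb_0(E_a)^2\le\Pb_a(E_a)\,\E_a[\Lambda^2]=\Pb_a(E_a)\,(1-4\Delta^2)^{-n}\le\tfrac43\,\Pb_a(E_a).
\]
By Jensen's inequality, $\frac1N\sum_a\Pb_a(E_a)\ge\frac3{16}$. On $E_a$, the regret in $\nu_a$ is at least $\Delta t/2=t/(8\sqrt n)$. Taking the expectation over $D$, the regret averaged over $\nu_1,\dots,\nu_N$ is at least $\frac3{128}\E[\tau_k(n)]/\sqrt n$. These instances do not depend on $D$, so maximizing over $n$ proves the theorem. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}
\label{apx:main}

We use two standard inequalities. By Azuma--Hoeffding, for a fixed interval $W$ of $n$ rounds,
\begin{equation}\label{eq:azuma}
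\Pb\Bigl(\Bigl|\frac1n\sum_{t\in W}(r_t-\mu_{\tilde a_t})\Bigr|>\sqrt{\frac{\lambda}{2n}}\Bigr)\le2e^{-\lambda}.
\end{equation}
By Freedman's inequality \cite{freedman}, if martingale differences $\xi_j$ satisfy $|\xi_j|\le b$ and their conditional variances sum to at most a constant $v$, then
\begin{equation}\label{eq:freedman}
\Pb\Bigl(\Bigl|\sum_j\xi_j\Bigr|>\sqrt{2v\lambda}+\tfrac23b\lambda\Bigr)\le2e^{-\lambda}.
\end{equation}

\begin{lemma}\label{lem:top}
Let $A$ have spread $\delta>0$. Suppose there are $\alpha>0$ and $\beta\in\mathbb R$ with $|S_a-\alpha\mu_a-\beta|\le\alpha\delta/8$ for all $a\in A$. Then $\Top(A,S)$ contains every best arm of $A$ and has spread at most $3\delta/4$.
\end{lemma}

\noindent\textit{Proof.} By invariance, take $\alpha=1$ and $\beta=0$. Let $\mu^+=\max_{a\in A}\mu_a$. The threshold in $\Top$ is within $\delta/8$ of $\mu^+-\delta/2$. A best arm scores at least $\mu^+-\delta/8$, so it is kept. Every kept arm has mean at least $\mu^+-\delta/2-\delta/4$. \hfill$\blacksquare$

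\begin{lemma}[One epoch]\label{lem:epoch}
Fix $D$, and condition on the history before an epoch whose active set $A$ has spread $\delta$. With probability at least $1-1/(KT)$, both of the following hold.
\begin{enumerate}
\item[(a)] If a scale fires, then $\delta>0$, and the new active set contains every best arm of $A$ and has spread at most $3\delta/4$.
\item[(b)] For every $i\in[\lambda]$ with $\theta_i\le\delta/(1604m_i^2)$, the deliveries of the epoch lie in at most $13m_iQ_iK$ cells of scale $i$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof.} We analyze the process in which the elimination step is disabled, so that the epoch runs until round $T$. It agrees with the algorithm up to the first firing, and its commands do not depend on its rewards. Put $\kappa=|A|$. We drop the scale index $i$ from the notation.

\smallskip\noindent\textit{Step 1: the relevant indices.} Define the noiseless change
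\[
\bar Y_j=\frac1n\sum_{t\in W_{j+1}}\mu_{\tilde a_t}-\frac1n\sum_{t\in W_{j-1}}\mu_{\tilde a_t}.
\]
It is zero unless $D$ meets $W_{j-1}\cup W_j\cup W_{j+1}$. Let $j_0$ be the index of the first cell that meets $D$, with $j_0=\infty$ if there is none. After that cell the agent pulls only arms of $A$, so $|\bar Y_j|\le\delta$ for $j\ge j_0+2$. For each $J$ such that $W_{J+1}$ ends by round $T$, let
\[
G_J=\{j_0+2\le j\le J: D\cap W_j\ne\emptyset\},\qquad
H_J=\{j_0+2\le j\le J: D\cap(W_{j-1}\cup W_j\cup W_{j+1})\ne\emptyset\}.
\]
These sets are deterministic, and $G_J\subseteq H_J$. Every element of $H_J$, except possibly $j_0+2$ and $J$, is within distance one of $G_J$. Hence
\begin{equation}\label{eq:HG}
|H_J|\le3|G_J|+2 .
\end{equation}

\smallskip\noindent\textit{Step 2: the response to a label.} Let $\mathcal F_j$ be generated by everything that happens before $W_j$ begins, including all labels drawn earlier. Then $X_j$ is uniform on $A$ and independent of $\mathcal F_j$, while $(X_j,\bar Y_j)$ is $\mathcal F_{j+2}$-measurable.

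Let $j\ge j_0+2$. For $t\in W_{j+1}$, let $d(t)$ be the last delivery at or before $t$, so that $\tilde a_t=a_{d(t)}$. Let $\phi_j\in[0,1]$ be the fraction of $t\in W_{j+1}$ with $d(t)\in W_j\cup W_{j+1}$. This number is deterministic, and $\phi_j=1$ for $j\in G_J$. We claim that
\begin{equation}\label{eq:affine}
\E[\bar Y_j\mid\mathcal F_j,X_j=a]=\frac{\phi_j}{m}\,\mu_a+\beta_j\qquad(a\in A),
\end{equation}
where $\beta_j$ is $\mathcal F_j$-measurable and does not depend on $a$.

Indeed, the arms pulled in $W_{j-1}$ are $\mathcal F_j$-measurable, and so is $\tilde a_t$ when $d(t)$ precedes $W_j$. If instead $d(t)\in W_j\cup W_{j+1}$, then $X_j$ is in force at time $d(t)$ and is selected with probability $1/m$. Each other option is either $\mathcal F_j$-measurable or independent of $(\mathcal F_j,X_j)$. Averaging over $t$ gives \eqref{eq:affine}.

\smallskip\noindent\textit{Step 3: the good event.} Put $\rho(x)=2\sqrt{x\lambda}+3\lambda$. Let $\mathcal J$ be a deterministic set of indices, and let $w_j\in[-1,1]$ be $\mathcal F_{j+2}$-measurable. For a fixed arm $a\in A$, with probability at least $1-4e^{-\lambda}$,
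\begin{equation}\label{eq:conc}
\Bigl|\sum_{j\in\mathcal J}\Bigl(w_j\one\{X_j=a\}-\frac1\kappa\E[w_j\mid\mathcal F_j,X_j=a]\Bigr)\Bigr|\le\rho\bigl(|\mathcal J|/\kappa\bigr).
\end{equation}
To see this, split $\mathcal J$ by parity. Within each class, the summands are martingale differences bounded by $2$, each with conditional variance at most $1/\kappa$. Apply \eqref{eq:freedman} to both classes and add the bounds.

The good event requires that every complete cell have average noise at most $\sqrt{\lambda/(2n)}=\theta/2$ in absolute value, as in \eqref{eq:azuma}. It also requires \eqref{eq:conc}, for every scale, every $J$ and every $a\in A$, in the three cases
\[
(\mathcal J,w_j)=(H_J,\,1),\qquad(H_J,\,\bar Y_j/\delta),\qquad\bigl(G_J,\,\one\{|\bar Y_j|\ge\delta/(4m)\}\bigr).
\]
The second case is omitted if $\delta=0$. There are at most $\sum_iT/n_i\le T$ complete cells over all scales. The good event therefore fails with probability at most $T(2+12K)e^{-\lambda}\le1/(KT)$. Assume from now on that it holds. In particular, $|Y_j-\bar Y_j|\le\theta$ for all $j$. We will use the numerical bound
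\begin{equation}\label{eq:rho}
x\ge10^4m^2\lambda\quad\Longrightarrow\quad\rho(x)+3\le x\Bigl(\frac{2}{100m}+\frac{6}{10^4m^2}\Bigr)\le\frac{x}{48m}.
\end{equation}

\smallskip\noindent\textit{Step 4: proof of (a).} Suppose a scale fires at the end of $W_{J+1}$. An audible index has $\bar Y_j\ne0$, so one of its three cells meets $D$, and $j\ge j_0-1$. Since the first three audible indices are discarded, all retained indices belong to $H_J$.

A loud index exists, so $400m\theta\le\delta+\theta$. This gives
\begin{equation}\label{eq:cert1}
\delta\ge399\,m\theta>0 .
\end{equation}
Put $x=|H_J|/\kappa$, and let $N_a$ count the indices of $H_J$ with label $a$. By \eqref{eq:conc}, $N_a\le x+\rho(x)\le2x+4\lambda$. Some arm has $N_a\ge Q$, so
\begin{equation}\label{eq:cert2}
x\ge(Q-4\lambda)/2\ge10^4m^2\lambda .
\end{equation}
By \eqref{eq:rho}, it follows that $N_a\le2x$ for every $a$.

Compare $S_a$ with $\sum_{j\in H_J}\bar Y_j\one\{X_j=a\}$. A retained index contributes an error of at most $\theta$. An inaudible index contributes at most $|\bar Y_j|\le2\theta$. Each discarded index in $H_J$ contributes at most $\delta$, and there are at most three. The two sums therefore differ by at most $2\theta N_a+3\delta\le4\theta x+3\delta$.

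Now set $\alpha=\frac1{m\kappa}\sum_{j\in H_J}\phi_j$ and $\beta=\frac1\kappa\sum_{j\in H_J}\beta_j$. Combining \eqref{eq:affine}, the second case of \eqref{eq:conc}, and \eqref{eq:rho}--\eqref{eq:cert2}, we obtain
\[
|S_a-\alpha\mu_a-\beta|\le\delta\bigl(\rho(x)+3\bigr)+4\theta x\le\frac{\delta x}{m}\Bigl(\frac1{48}+\frac4{399}\Bigr)\le\frac{\delta x}{32m}.
\]
By \eqref{eq:cert2}, $|H_J|\ge8$. Then \eqref{eq:HG} gives $\sum_{j\in H_J}\phi_j\ge|G_J|\ge|H_J|/4$, so $\alpha\ge x/(4m)$. The error is thus at most $\alpha\delta/8$, and Lemma~\ref{lem:top} proves (a).

\smallskip\noindent\textit{Step 5: proof of (b).} Consider a scale with $\theta\le\delta/(1604m^2)$, and put $y=12mQ$. We show that if $|G_J|=y\kappa$, then this scale has fired by the end of $W_{J+1}$.

Let $a^+$ and $a^-$ be a best and a worst arm of $A$, and let $j\in G_J$. By \eqref{eq:affine}, the conditional means of $\bar Y_j$ under these two labels differ by $\delta/m$. One of them has absolute value at least $\delta/(2m)$. Since $|\bar Y_j|\le\delta$, this implies
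\[
\sum_{a\in\{a^+,a^-\}}\Pb\Bigl(|\bar Y_j|\ge\frac{\delta}{4m}\Bigm|\mathcal F_j,X_j=a\Bigr)\ge\frac1{4m}.
\]
By the third case of \eqref{eq:conc} and by \eqref{eq:rho}, the number of $j\in G_J$ with $X_j\in\{a^+,a^-\}$ and $|\bar Y_j|\ge\delta/(4m)$ is at least
\[
\frac y{4m}-2\rho(y)\ge\frac{5y}{24m}=\frac52\,Q\ge2Q+3 .
\]
Each of these indices has $|Y_j|\ge\delta/(4m)-\theta\ge400m\theta$, and at most three are discarded. Hence $a^+$ or $a^-$ labels $Q$ loud indices, and the scale has fired.

The actual epoch stops at the first firing or at round $T$. Its deliveries therefore lie in the cells $j_0$ and $j_0+1$, the first $y\kappa$ later cells that meet $D$, and at most one further cell. The total is at most $12mQ\kappa+3\le13mQK$. \hfill$\blacksquare$

\medskip\noindent\textit{Proof of \eqref{eq:levels}.} While the conclusions of Lemma~\ref{lem:epoch} hold, every firing removes an arm, so there are at most $K$ epochs. By a union bound, the conclusions hold in all epochs with probability at least $1-1/T$. Every active set then contains an optimal arm, and the spreads satisfy $\delta_1\le1$ and $\delta_{e+1}\le\frac34\delta_e$.

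Fix $q\ge1$. The epochs with spread above $2^{-q}$ form an initial segment, and there are at most $3q$ of them because $(3/4)^3<1/2$. Let $i$ be the least positive integer with $2^i\ge1604\,m_i^2\,2^q$. Since $m_i\le4i(i+1)$, we have $i=O(q)$, and hence $m_i=O(h_q)$. Also $i\ge2$, and minimality gives $2^i\le3208\,m_i^2\,2^q$. For a large enough absolute constant $c$, it follows that
\[
n_i\le\ell_q\qquad\text{and}\qquad3q\cdot13m_iQ_iK\le k_q .
\]
If $i>\lambda$, then $\ell_q\ge n_i\ge T$, so $\tau_{k_q}(\ell_q)=T$ and there is nothing to prove. Otherwise, Lemma~\ref{lem:epoch}(b) shows that $k_q$ intervals of length $\ell_q$ cover all deliveries in the initial segment.

Suppose $\Delta_{\tilde a_t}>2^{-q}$. Either there is no delivery up to time $t$, or the last one carried $\tilde a_t$. In the second case it occurred in an epoch whose active set contained both $\tilde a_t$ and an optimal arm, and such an epoch is in the initial segment. In both cases $D\cap[1,t]$ is covered, so $t\le\tau_{k_q}(\ell_q)$.

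\medskip\noindent\textit{Proof of \eqref{eq:main}.} Every $\Delta\in[0,1]$ satisfies $\Delta\le2^{-I}+\sum_{q=1}^I2^{-q}\one\{\Delta>2^{-q}\}$. Thus \eqref{eq:levels} implies
\begin{equation}\label{eq:sum}
R_T\le2^{-I}T+\sum_{q=1}^I2^{-q}\tau_{k_q}(\ell_q).
\end{equation}
An interval of length $\ell_q$ splits into $c\lambda h_q^4$ intervals of length $4^q$. For $q\le I\le\lambda$ we have $k_q\cdot c\lambda h_q^4\le K'$, and so $\tau_{k_q}(\ell_q)\le\tau_{K'}(4^q)$. Also $T=\tau_{K'}(4^I)$. Each of the $I+1$ terms in \eqref{eq:sum} therefore has expectation at most $V_{K'}(P)$. The failure event adds at most $1$, and $V_{K'}(P)\ge\sqrt T\ge1$. Hence $\E[R_T]\le(I+2)V_{K'}(P)\le3I\,V_{K'}(P)$. Theorem~\ref{thm:lower} gives the second inequality.

\medskip\noindent\textit{Proof of \eqref{eq:burst}.} Removing $k$ covering intervals from $[1,\tau_k(n)]$ leaves at most $k+1$ intervals of erased rounds, so $\tau_k(n)\le kn+B_{k+1}$. Moreover, $B_{k_q+1}\le(k_q/K+1)B_K\le2c\lambda q^7B_K$, and $k_q\ell_q\le K'4^q$ for $q\le I$. Substituting in \eqref{eq:sum},
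\[
R_T\le\sqrt T+\sum_{q=1}^I\min\{2^{-q}T,\,2^qK'\}+2c\lambda B_K\sum_{q\ge1}q^72^{-q}=O\bigl(\sqrt{K'T}+\lambda B_K\bigr).
\]
Taking expectations, and adding $1$ for the failure event, completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:log}}
\label{apx:log}

Let $w=\lfloor T^{2/3}\rfloor$ and $M=2Kg$, so that $Mw\le T$. Call the rounds $w,2w,\dots,Mw$ \emph{slots}, and let $D$ be a uniformly random set of $g$ slots.

\smallskip\noindent\textit{Part 1.} In instance $\nu_a$, arm $a$ always pays $1$ and the other arms always pay $0$. Run the policy on an all-zero reward sequence, and let $u_a$ be the number of slots in which it sends $a$. This run is independent of $D$ and $\tilde a_0$. If $D$ avoids those $u_a$ slots and $\tilde a_0\ne a$, the real run on $\nu_a$ coincides with it and has regret $T$.

Given the all-zero run, $D$ avoids those slots with probability $f(u_a)$, where $f(u)=\binom{M-u}{g}/\binom Mg$. The function $f$ is convex on $\{0,\dots,M\}$, and $\frac1K\sum_au_a=2g$. Therefore
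\[
\frac1K\sum_af(u_a)\ge f(2g)=\prod_{s=0}^{g-1}\Bigl(1-\frac{2g}{M-s}\Bigr)\ge\Bigl(1-\frac2{2K-1}\Bigr)^g\ge9^{-g/K}.
\]
The last step uses $\frac2{2K-1}\le\frac4{3K}\le\frac23$ and $1-x\ge3^{-3x/2}$ on $[0,\frac23]$. Since $\Pb(\tilde a_0\ne a)\ge\frac12$, some $\nu_a$ has expected regret at least $9^{-g/K}T/2$.

\smallskip\noindent\textit{Part 2.} With $N<g$ arms, send each arm in turn until it is acknowledged. Deliveries are at least $w$ rounds apart, so the learner has $w$ samples of every arm before delivery number $N+1$. As soon as it has them, it sends the arm whose first $w$ samples have the highest average, and keeps sending it. That arm is delivered by round $Mw$. Its expected gap is $O(\sqrt{\log(g)/w})$ by Hoeffding's inequality and a union bound. The regret is at most $Mw+O(T\sqrt{\log(g)/w})=O(Kg\,T^{2/3})$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:reactive}}
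\label{apx:reactive}

We use two facts about a clean channel with $2\le K\le T$. Every policy has expected regret $\Omega(\sqrt{KT})$ on some Bernoulli instance \cite{auer}. The policy MOSS has expected regret $O(\sqrt{KT})$ on every instance with rewards in $[0,1]$ \cite{moss}. Let $\nu_a$ be the noiseless instances of Appx.~\ref{apx:log}.

\smallskip\noindent\textit{Part 1.} Apply the Stop-on-Success rule of \cite{karakas25} to MOSS: repeat each command until it is delivered, and give MOSS only the reward of that round. The jammer decides before this reward is drawn. The delivered rounds therefore form an initial part of an ordinary $T$-round run of MOSS, and cost $O(\sqrt{KT})$ in expectation. The erased rounds cost at most $C$. Conversely, erasing the first $\min\{C,T\}$ rounds forces expected regret at least $\min\{C,T\}/2$ on $\nu_1$, and erasing nothing forces $\Omega(\sqrt{KT})$.

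\smallskip\noindent\textit{Part 2.} We may assume $C\ge1$. Let $t=\min\{T,\lfloor KC/2\rfloor\}$, and run the policy on all-zero rewards for $t$ rounds. At most $K/2$ arms are sent more than $C$ times. So some arm $a$ is sent at most $C$ times with probability at least $1/2$. On $\nu_a$, let the jammer erase the first $C$ transmissions of $a$. If the event just described occurs and $\tilde a_0\ne a$, all of the first $t$ rewards are zero. The two events are independent, so $\E[R_T]\ge t/4$. Together with the clean-channel bound, this proves the claim.

\smallskip\noindent\textit{Part 3.} Call a probe \emph{late} if the first delivery in its $U$ transmissions of $z$ occurs among the last $n$ of them. Condition on the history before the probe. Consider the run in which $z$ is sent until the horizon, with the same reward samples and the same coins for the jammer. Let $F$ be the position of the first delivery in that run, with $F=\infty$ if there is none. Then $F$ is independent of $U$, and the two runs agree for $U$ rounds. The probe is late only if $F\le U<F+n$. As $U$ is uniform on $8n$ values, this has conditional probability at most $1/8$.

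It follows that at least half of a group of $3\lambda$ probes are late with probability at most $2^{3\lambda}8^{-3\lambda/2}\le e^{-\lambda}$. There are at most $T$ groups and at most $T^2$ intervals of rounds. By \eqref{eq:azuma}, with probability at least $1-3T^2e^{-\lambda}\ge1-1/T$, both of the following hold:
\begin{itemize}
\item fewer than half of the probes in each completed group are late;
\item on every interval of any length $n$, the averages of $r_t$ and of $\mu_{\tilde a_t}$ differ by at most $\sigma_n$.
\end{itemize}
Assume this event, and consider an epoch of spread $\delta$.

\smallskip\noindent\textit{Eliminations are correct.} In a probe that is not late, the agent pulls a single arm $b$ during the $n$ rounds that define $u$. If the first $2n$ transmissions of $a$ are all erased, then $v$ also comes from $b$, so $|u-v|\le2\sigma_n$. Thus, if such a probe succeeds, the agent pulls $a$ throughout its last $n$ rounds, and $|y-\mu_a|\le\sigma_n$. Taking medians, $|S_a-\mu_a|\le\sigma_n$ for every confirmed arm. At an elimination, therefore, $\delta\ge10\sigma_n-2\sigma_n=8\sigma_n$. By Lemma~\ref{lem:top}, an optimal arm survives and the new spread is at most $3\delta/4$.

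\smallskip\noindent\textit{Epochs are short.} Let $\delta>0$, and consider a completed pass with $n>n_0=L+72\lambda/\delta^2$. Then $\delta>12\sigma_n$, and any $n$ consecutive rounds contain a delivery. Every average in the pass is preceded by at least $n$ transmissions of the same command, so it is taken on the intended arm. In particular, $\mu_{z^+}-\mu_{z^-}\ge\delta-4\sigma_n>8\sigma_n$.

Each $a\in A$ thus has $|\mu_a-\mu_z|>4\sigma_n$ for some $z\in\{z^+,z^-\}$, and all probes of that group succeed. Every arm is confirmed, and the scores have range at least $\delta-2\sigma_n>10\sigma_n$. So the pass ends the epoch. A pass takes at most $K(2n+6\lambda\cdot13n)\le80K\lambda n$ rounds, and the values of $n$ used in the epoch sum to at most $4n_0$. Hence an epoch $e$ of spread $\delta_e>0$ has length
\[
T_e\le320K\lambda\bigl(L+72\lambda/\delta_e^2\bigr).
\]

\smallskip\noindent\textit{Regret.} The rounds before the first delivery cost at most $L$. Commands delivered in epoch $e$ have gap at most $\delta_e$, and they determine the agent's arm in at most $T_e+L$ rounds. Since $\delta_{e+1}\le\frac34\delta_e$, we have $\sum_e\delta_e\le4$ and $\sum_{e:\delta_e>\gamma}1/\delta_e\le4/\gamma$ for every $\gamma>0$. Therefore
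\[
R_T\le5L+\gamma T+\sum_{e:\delta_e>\gamma}\delta_eT_e=O\Bigl(\gamma T+K\lambda L+\frac{K\lambda^2}{\gamma}\Bigr).
\]
Choosing $\gamma=\lambda\sqrt{K/T}$ gives $R_T=O(\lambda(\sqrt{KT}+KL))$. \hfill$\blacksquare$

\end{document}
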